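\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wo}{w^{\circ}}
\newcommand{\uo}{u^{\circ}}

\title{Learning the Market-Clearing Outcome with Fourth-Root Regret\\ under Budget and RoS Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liu2026} sell $m$ items to value maximizers with budget and Return-on-Spend (RoS) constraints at the market-clearing prices of an extended Eisenberg-Gale program. They show that decentralized bidding in first-price auctions reproduces this outcome with regret $\tilde O(\sqrt m)$. That rate looks like a statistical limit. However, the benchmark is computed from the same items that the buyers bid on, so its sampling noise need not be an error. We ask how closely the outcome can be reproduced.

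For i.i.d.\ value profiles with a Lipschitz density, we give a decentralized algorithm that matches every buyer's utility and payment up to $O(m^{1/4})$ in expectation. Each buyer observes only the values it wins, and no constraint is ever violated. We prove two matching lower bounds. The first holds in every market with a positive density and a strictly binding budget, for all algorithms whose multipliers converge fast enough, even if they see all past values. The second holds in one two-buyer market, for all algorithms that see only winners' values. In that market the earlier algorithm has regret $\Omega(\sqrt m)$ and exceeds a budget with probability tending to $\frac12$.
\end{abstract}

\section{Introduction}

An advertiser that uses an auto-bidder states a budget and a target Return on Spend (RoS), and wants as much value as these two constraints allow. For such buyers, \citet{liu2026} propose the market-clearing mechanism, which reads its allocation and prices from an extension of the program of \citet{eisenberg1959}. The mechanism needs all $m$ items in advance. They therefore also give an online implementation, in which each buyer bids a multiple of its value in a first-price auction and updates the multiplier by regularized dual averaging (RDA) \citep{xiao2010}. Their regret bound, for each buyer's utility and for the seller's revenue, is $O(\sqrt{m\log m})$.

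Two equilibria are present in this model. The \emph{fluid} equilibrium belongs to the value distribution. The \emph{market-clearing outcome} belongs to the $m$ items that actually arrived, and it is the benchmark of \citet{liu2026}. The two typically differ by order $\sqrt m$, so an analysis that passes through the fluid equilibrium by the triangle inequality stops at $\sqrt m$. Yet the online buyers experience the sample that determines the benchmark. This leads to our question:
\begin{quote}
\emph{Can buyers who see only their own winnings reproduce the random fluctuations of the market-clearing outcome, and to what precision?}
\end{quote}

They can, and the precision is $m^{1/4}$. To first order, the outcome of a sequence of auctions depends on the multipliers only through their time average. Suppose that every buyer ends with its budget or its RoS constraint almost exactly tight. Then the average multipliers nearly satisfy the optimality conditions of the realized market, although nobody has seen that market. What remains comes from the roughly $\sqrt m$ auctions that are so close that the online and offline winners differ. These errors cancel on average and fluctuate by $m^{1/4}$.

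The RoS constraint makes tightness harder to achieve. A buyer may shade its bids to protect a budget that later turns out not to bind. It then holds unused RoS credit, which it cannot spend as long as its multiplier respects the cap $1/\tau_i$ of the convex program. Our algorithm raises the cap by the amount that this credit can pay for.

\subsection{Main Results}
We measure regret by the expected distance between the online utilities and payments and those of the market-clearing mechanism.
\begin{enumerate}
\item We give a decentralized algorithm with regret $O(m^{1/4})$ that satisfies all budget and RoS constraints at all times (Theorem~\ref{thm:upper}). It needs no knowledge of the distribution or of other buyers. We assume a Lipschitz density and that every buyer wins something in the fluid equilibrium. We do not assume strict complementarity.
\item In every market with a positive Lipschitz density and a strictly binding budget, regret plus the total squared error of the multipliers is $\Omega(m^{1/4})$ (Theorem~\ref{thm:full}). This holds for centralized algorithms that know the distribution and see all past values. The squared error of our algorithm is $O(\log^2m)$, so it has the optimal order in each such market.
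\item If only winners' values are observed, the utility shortfall alone is $\Omega(m^{1/4})$ in a fixed two-buyer market, with no condition on the multipliers (Theorem~\ref{thm:bandit}).
\item In that market, RDA has regret $\Omega(\sqrt m)$ and overspends with probability tending to $\frac12$ (Theorem~\ref{thm:rda}). A sharper analysis of RDA therefore cannot give our rate.
\end{enumerate}

\subsection{Related Work}

\textbf{Online Fisher markets and pacing.} The closest result is Theorem~5 of \citet{liu2026}. Their algorithm is a relative of the PACE dynamics of \citet{gao2021}, whose cumulative utilities and expenditures are within $\tilde O(\sqrt m)$ of the fluid equilibrium. \citet{liao2022} and \citet{yang2024} use the hindsight benchmark and allow nonstationary inputs; for i.i.d.\ inputs their utility error is also $\tilde O(\sqrt m)$. These results need less smoothness than ours. We know of no earlier $o(\sqrt m)$ bound on the distance of individual utilities from the hindsight equilibrium. The multipliers are, up to scaling, those of the first-price pacing equilibrium of \citet{conitzer2022} for the values $v_{i,j}/\tau_i$. For second-price pacing dynamics, see \citet{afiouni2026}.

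\textbf{Learning to bid under constraints.} \citet{lucier2024} and \citet{aggarwal2025} study budget and RoS constraints together, and the former satisfy both with probability one. \citet{braverman2026} obtain regret below the square root against certain classes of pacing experts. Regret in these papers compares one bidder with its own alternative strategies. Ours, like that of \citet{liu2026}, compares the whole market with an offline mechanism.

\textbf{Re-solving.} Recomputing a spending rate from the remaining budget is a standard way to obtain bounded or polylogarithmic regret for a single objective \citep{jasin2012,li2022}, and we borrow it. Giving a marginal item to the wrong buyer has only a second-order effect on such an objective. It has a first-order effect on individual utilities, which is why our rate is different.

\textbf{Statistics of equilibria and quantiles.} \citet{liao2023,liao2024} derive limit laws for sample pacing equilibria, of the kind used in Lemma~\ref{lem:limit}. Our exponent is that of the remainder in the linear expansion of a sample quantile \citep{bahadur1966,kiefer1967}, and Lemma~\ref{lem:bahadur} is an expansion of that type. The idea that averaged iterates imitate a batch estimator comes from stochastic approximation \citep{polyak1992}. \citet{meister2021} estimate sample statistics from comparisons when the data are adversarial.

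\section{Preliminaries}

\subsection{Buyers and Constraints}
There are $n\ge2$ buyers and $m\ge2$ items. Item $j$ has the value profile $v^j=(v_{1,j},\dots,v_{n,j})\in[0,1]^n$. Buyer $i$ has a budget $\lambda_i=m\rho_i$, with $\rho_i>0$, and a target RoS $\tau_i\ge1$. We write $\kappa_i=1/\tau_i$. A total value $U_i$ and a total payment $S_i$ satisfy both constraints exactly when $S_i\le\min\{\lambda_i,\kappa_iU_i\}$.

\begin{assumption}[Smooth Valuations]\label{ass:smooth}
The profiles $v^1,\dots,v^m$ are i.i.d., with a density $f$ that is Lipschitz on $[0,1]^n$. The values of different buyers may be correlated.
\end{assumption}

A \emph{market} is a triple $(f,\rho,\tau)$, fixed as $m$ grows. The letters $C$ and $c$ denote positive constants that depend only on the market and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\E|X|^p)^{1/p}$.

Under multipliers $w\in\mathbb R_+^n$, an item with profile $v$ sells at the price $p_v(w)=\max_iw_iv_i$ to the highest bidder of lowest index. Let $g_i(w,v)$ be $v_i$ if $i$ wins and $0$ otherwise, and let $G(w)=\E\,g(w,v)$. Then $g(w,v)$ is a subgradient of $p_v$ at $w$, and $G$ is the gradient of the convex function $\E\,p_v$ on $(0,\infty)^n$.

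\subsection{The Market-Clearing Outcome and the Fluid Equilibrium}
The market-clearing multipliers $w^*$ are the unique solution of the dual of the extended Eisenberg-Gale program,
\[
\min\Big\{\sum_{j=1}^mp_{v^j}(w)-\sum_{i=1}^n\lambda_i\log w_i\ :\ 0<w_i\le\kappa_i\Big\}.
\]
The mechanism of \citet{liu2026} divides each item $j$ among its highest bidders under $w^*$, according to an optimal primal solution, at the price $p_{v^j}(w^*)$. Fix any measurable choice of that solution. Let $u^*$ and $t^*$ be the resulting utilities and payments, and put $\varphi_i(y)=\min\{\rho_i/y,\kappa_i\}$, with $\rho_i/0=\infty$. The KKT conditions read
\begin{equation}\label{eq:kkt}
u^*\in\partial\Big(\sum_jp_{v^j}\Big)(w^*),\qquad w_i^*=\varphi_i(u_i^*/m),\qquad t_i^*=w_i^*u_i^*=\min\{\lambda_i,\kappa_iu_i^*\}.
\end{equation}
In particular $w_i^*\ge\min\{\rho_i,\kappa_i\}$.

For positive vectors $\rho'$ and $\kappa'$, let $w(\rho',\kappa')$ minimize $\E\,p_v(w)-\sum_i\rho_i'\log w_i$ subject to $0<w_i\le\kappa_i'$. It is the unique solution of
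\begin{equation}\label{eq:fluid}
w_i=\min\{\rho_i'/G_i(w),\ \kappa_i'\}\qquad\text{for all }i.
\end{equation}
The \emph{fluid equilibrium} is $\wo=w(\rho,\kappa)$, with per-auction utilities $\uo=G(\wo)$.

\begin{assumption}[Participation]\label{ass:part}
Every buyer has $\uo_i>0$.
\end{assumption}

This is automatic if $f$ is positive on $(0,1)^n$. Both assumptions are in force throughout.

\subsection{Online Algorithms and Regret}
An \emph{online algorithm} chooses multipliers $\omega^j\in\mathbb R_+^n$ as a function of $v^1,\dots,v^{j-1}$ and an independent random seed. It has \emph{winner-only feedback} if it uses the past only through the vectors $g(\omega^l,v^l)$, $l<j$. Buyer $i$ obtains $U_i=\sum_jg_i(\omega^j,v^j)$ and pays $S_i=\sum_j\omega_i^jg_i(\omega^j,v^j)$.

\begin{definition}[Regret, Dispersion and Slack]
The regret and dispersion of an algorithm, and the final slack of buyer $i$, are
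\[
\Reg=\E|U-u^*|+\E|S-t^*|,\qquad Q=\sum_{j=1}^m\E|\omega^j-\wo|^2,\qquad \ell_i=\min\{\lambda_i,\kappa_iU_i\}-S_i.
\]
\end{definition}

\begin{remark}[Distances and Shortfalls]\label{rem:onesided}
Every allocation satisfies $\sum_iw_i^*U_i\le\sum_jp_{v^j}(w^*)=\sum_iw_i^*u_i^*$. Hence $|U-u^*|\le C\max_i(u_i^*-U_i)$. If the constraints hold, then also $S_i-t_i^*\le|U_i-u_i^*|$. So for algorithms that respect the constraints, $\Reg$ has the same order as the expectation of the largest utility shortfall plus the revenue shortfall $(\sum_it_i^*-\sum_iS_i)_+$.
\end{remark}

\section{Online Outcomes and the Market-Clearing Outcome}\label{sec:compare}

We expand both outcomes around the fluid equilibrium. The same expansion yields the upper bound and the first lower bound. Omitted proofs are in the Appendix.

\begin{lemma}[Smoothness]\label{lem:smooth}
The map $G$ has a locally Lipschitz derivative on $(0,\infty)^n$. Its Jacobian $H$ at $\wo$ is symmetric and positive semidefinite, has nonpositive off-diagonal entries, and satisfies $H\wo=0$. For every $\omega\in\mathbb R_+^n$, with $\delta=|\omega-\wo|$,
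\[
|G(\omega)-\uo|\le C\delta,\qquad|G(\omega)-\uo-H(\omega-\wo)|\le C\delta^2,\qquad\E|g(\omega,v)-g(\wo,v)|^2\le C\delta.
\]
The inverse $(I+H\Lambda)^{-1}$ exists and is uniformly bounded over any bounded set of nonnegative diagonal matrices $\Lambda$.
\end{lemma}

Let $Z=\sum_jg(\wo,v^j)$. This vector carries the sampling noise that the two outcomes share. Define the offline remainder $B$ and the online remainder $M$ by
\begin{align}
B&=u^*-Z-mH(w^*-\wo),\label{eq:B}\\
M&=\sum_{j=1}^m\big[g(\omega^j,v^j)-g(\wo,v^j)-G(\omega^j)+\uo\big].\label{eq:M}
\end{align}
The summands of $M$ are martingale differences, so Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:Mvar}
\E|M|^2\le C\sum_j\E|\omega^j-\wo|.
\end{equation}

\begin{lemma}[Offline Remainder]\label{lem:bahadur}
We have $\|w^*-\wo\|_4\le Cm^{-1/2}$, $\|B\|_2\le Cm^{1/4}$ and $\|u^*-m\uo\|_2\le Cm^{1/2}$.
\end{lemma}

\begin{lemma}[Regret Comparison]\label{lem:compare}
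Consider any online algorithm with $Q<\infty$, and let $D=\sum_j(\omega^j-w^*)$. There are random vectors $e,e'$ with $\E|e|+\E|e'|\le C(1+Q)$ such that
\begin{equation}\label{eq:identities}
U-u^*=HD+M-B+e,\qquad S_i-t_i^*=\wo_i(U_i-u_i^*)+\uo_iD_i+e_i'.
\end{equation}
Moreover,
\begin{align}
\Reg&\le C\big(\E|M-B|+\E|\ell|+Q+1\big),\label{eq:up}\\
\E|M-B|&\le C(\Reg+Q+1).\label{eq:down}
\end{align}
\end{lemma}

The vector $Z$ has cancelled. By \eqref{eq:Mvar} and \eqref{eq:up}, it suffices to make the multipliers converge quickly and to leave little slack.

\section{Online Implementation with Fourth-Root Regret}\label{sec:upper}

\subsection{The Re-Solving Algorithm}
The auctions are split into epochs. Epoch $k$ starts with $N_k$ auctions left and lasts $L_k=\lceil N_k/2\rceil$ auctions, where $N_1=m$. At the start of an epoch, each buyer spreads its remaining budget and its RoS credit $\kappa U-S$ over the remaining auctions. The budget determines a new spending rate. The credit, divided by an estimate $\hat u$ of the value won per auction, is added to the cap. Within the epoch, the buyer runs projected stochastic gradient descent on the dual program with these parameters.

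\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Horizon $m$, budget $\lambda=m\rho$, and $\kappa=1/\tau$.}
\textbf{Initialize:} $U\gets0$, $S\gets0$, $\hat u\gets1$, $N_1\gets m$\;
\For{$k=1,2,\dots$, as long as $N_k>0$}{
\textbf{1. Re-solve:} $L_k\gets\lceil N_k/2\rceil$, \ $\rho^k\gets(\lambda-S)/N_k$, \ $r^k\gets(\kappa U-S)/N_k$\;
$\tilde\rho^k\gets\min\{\max\{\rho^k,\rho/2\},2\kappa\}$, \ $\tilde\kappa^k\gets\min\{\kappa+r^k/\hat u,\,2\kappa\}$\;
$W\gets[\min\{\tilde\rho^k,\tilde\kappa^k\},\tilde\kappa^k]$, \ $z\gets\tilde\kappa^k$\;
\For{$s=1,\dots,L_k$}{
\textbf{2. Bid} with the multiplier $\omega=\min\{z,\ \lambda-S,\ \kappa+(\kappa U-S)\}$\;
Let $g$ be the value won ($0$ after a loss), and set $U\gets U+g$, $S\gets S+\omega g$\;
\textbf{3. Update:} $z\gets\Proj_W\Big(z-\frac{4\kappa^2}{\tilde\rho^ks}\big(g-\frac{\tilde\rho^k}{z}\big)\Big)$\;
}
\lIf{$k=1$ and $U>0$}{$\hat u\gets U/L_1$}
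$N_{k+1}\gets N_k-L_k$\;
}
\caption{Re-Solving with RoS Credit (run by each buyer; the index $i$ is omitted)}\label{alg:main}
\end{algorithm}

We call the last two terms of the minimum in Step~2 the \emph{guard}. Values are at most $1$, so a win lowers $\lambda-S$ by at most $\omega$ and lowers $\kappa U-S$ by at most $(\omega-\kappa)_+$. The guard therefore keeps both quantities nonnegative on every input.

\subsection{Regret Analysis}
Let $w^k=w(\tilde\rho^k,\tilde\kappa^k)$ be the fluid equilibrium for the parameters of epoch $k$. Its value rates are $u^k=G(w^k)$ and its spending rates are $\pi_i^k=w_i^ku_i^k$.

The \emph{unguarded run} of epoch $k$ starts from the actual state and sees the actual items, but every buyer bids with $\omega=z$. Let $z^{k,s}$ be its multipliers in round $s$. Let $\Delta U_i^k$ and $\Delta S_i^k$ be buyer $i$'s value and spending in that run. Define
\[
\xi_k=\max_i\max\Big\{\Big|\frac{\Delta U_i^k}{L_k}-u_i^k\Big|,\ \Big|\frac{\Delta S_i^k}{L_k}-\pi_i^k\Big|\Big\},\qquad X_1=0,\qquad X_{k+1}=\tfrac65X_k+\xi_k.
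\]

\begin{lemma}[Error within an Epoch]\label{lem:sgd}
For all $k$ and $s$, we have $\E|z^{k,s}-w^k|^2\le C/s$ and $\E X_{k+1}^2\le C/N_k$.
\end{lemma}

All buyers re-solve at once, and none knows how the others will react. The next lemma shows that their corrections amplify earlier errors by a factor of at most $\frac65$ per epoch. This is less than the factor $\sqrt2$ by which the noise grows.

\begin{lemma}[Stability of Re-Solving]\label{lem:resolve}
There are positive constants $\varepsilon,\bar N,C_1$, depending only on the market, such that the following holds whenever $N_k\ge\bar N$ and $X_{k+1}\le\varepsilon$:
\begin{enumerate}
\item[(a)] epochs $1,\dots,k$ coincide with their unguarded runs;
\item[(b)] $|w^l-\wo|\le C_1X_l$ and $\rho_i^l\ge\rho_i-2X_l$ for all $l\le k+1$ and all $i$;
\item[(c)] $|\ell|\le CN_k$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Dispersion and Slack]\label{lem:totals}
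Algorithm~\ref{alg:main} has $Q\le C\log^2m$, \ $\sum_j\E|\omega^j-\wo|\le C\sqrt m$, and $\E|\ell|\le C\log m$.
\end{lemma}

These lemmas give our main result.

\begin{theorem}[Fourth-Root Regret]\label{thm:upper}
Suppose that every buyer runs Algorithm~\ref{alg:main}. Then all budget and RoS constraints hold after every auction, on every input. Under Assumptions~\ref{ass:smooth} and~\ref{ass:part},
\[
\E|U-u^*|+\E|S-t^*|=O(m^{1/4})\qquad\text{and}\qquad Q=O(\log^2m).
\]
In particular, the seller's revenue has expected distance $O(m^{1/4})$ from the market-clearing revenue.
\end{theorem}

\begin{proof}
The guard gives feasibility. Lemma~\ref{lem:totals} and \eqref{eq:Mvar} give $\|M\|_2\le Cm^{1/4}$. Insert this bound and Lemmas~\ref{lem:bahadur} and~\ref{lem:totals} into \eqref{eq:up}.
\end{proof}

\begin{remark}[Buyers with Two Tight Constraints]
The theorem allows $\rho_i=\kappa_i\uo_i$. For such a buyer, the realized sample decides which constraint binds in the market-clearing outcome. Algorithm~\ref{alg:main} does not have to guess which one it will be.
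\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Algorithms with Full Feedback}
In this subsection, $f$ is positive on $(0,1)^n$ and some budget binds strictly, say $\wo_1<\kappa_1$. By \eqref{eq:down}, we must show that $M$ cannot imitate $B$. The obstacle is that an online auction treats a marginal item discontinuously. The expected effect of that item on the market-clearing outcome is continuous, because the final prices are still uncertain.

To make this precise, define
\[
F=\lambda_1/w_1^*-m\big(H(w^*-\wo)\big)_1,\qquad\psi(v)=\E F(v,v^2,\dots,v^m)-\E F.
\]
Here $F$ is viewed as a symmetric function of the $m$ profiles. It equals $Z_1+B_1$ whenever $w_1^*<\kappa_1$.

\begin{lemma}[Uncertainty of Relative Prices]\label{lem:limit}
The variable $\sqrt m\,(w_1^*/w_2^*-\wo_1/\wo_2)$ converges in distribution to a law without atoms.
\end{lemma}

\begin{lemma}[Influence of One Item]\label{lem:influence}
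We have $|\psi|\le C$. There are $\delta_0,c_0>0$ such that, for all large $m$ and all $\omega$ with $|\omega-\wo|\le\delta_0$,
\[
\Var\big(g_1(\omega,v)-\psi(v)\big)\ge c_0/\sqrt m.
\]
\end{lemma}

\begin{theorem}[Lower Bound in Every Market with a Binding Budget]\label{thm:full}
Suppose that $f$ is positive on $(0,1)^n$ and that $\wo_i<\kappa_i$ for some $i$. For all large $m$, every online algorithm satisfies
\[
\Reg+Q\ge c\,m^{1/4}.
\]
In particular, every algorithm with $Q=o(m^{1/4})$ has regret $\Omega(m^{1/4})$.
\end{theorem}

\begin{remark}[Role of the Binding Budget]
If $\kappa_i\uo_i<\rho_i$ for all $i$, then $\wo=\kappa$. By \eqref{eq:kkt}, the constant multipliers $\kappa$ reproduce the market-clearing outcome almost surely on the event that $\kappa_iZ_i\le\lambda_i$ for all $i$. This event fails with exponentially small probability.
\end{remark}

\subsection{Algorithms with Winner-Only Feedback}
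Both RDA and Algorithm~\ref{alg:main} use winner-only feedback. For this class we can drop the term $Q$ and ignore payments. The hard market has one buyer with a binding budget and one whose budget cannot bind (Example~\ref{ex:market} in the Appendix).

\begin{theorem}[Lower Bound for Utilities]\label{thm:bandit}
In the market of Example~\ref{ex:market}, for all large $m$, every online algorithm with winner-only feedback satisfies $\E\max_i(u_i^*-U_i)\ge c\,m^{1/4}$.
\end{theorem}

Algorithm~1 of \citet{liu2026} starts from $\omega^1=\kappa$ and sets $\omega_i^{j+1}=\varphi_i(U_i^j/j)$, where $U_i^j$ is the value that buyer $i$ wins in the first $j$ auctions. (Its lower projection is never active, since $U_i^j\le j$.) This rule gives late items more weight than early ones, whereas the market-clearing outcome treats all items alike.

\begin{theorem}[Regret of Dual Averaging]\label{thm:rda}
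In the market of Example~\ref{ex:market}, under RDA, both $(U_1-u_1^*)/\sqrt m$ and $(S_1-\lambda_1)/\sqrt m$ converge in distribution to a centered normal law with variance $\frac1{12}\Var g_1(\wo,v)>0$. Hence $\E(u_1^*-U_1)_+=\Omega(\sqrt m)$ and $\Pr[S_1>\lambda_1]\to\frac12$.
\end{theorem}

\begin{remark}[Scope]
Our lower bounds do not cover algorithms that both use losing values and have dispersion $\Omega(m^{1/4})$. Our upper bound uses the horizon $m$ and a Lipschitz density, whereas \citet{liu2026} assume independent values with bounded densities. Example~\ref{ex:market} satisfies both distributional assumptions. We have not optimized the dependence of the constants on $n$ or on the market.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem[Afiouni and Kroer(2026)]{afiouni2026} S.~Afiouni and C.~Kroer. Convergence of pacing dynamics in second-price auction markets. arXiv:2611.39388, 2026.
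\bibitem[Aggarwal et~al.(2025)]{aggarwal2025} G.~Aggarwal, G.~Fikioris, and M.~Zhao. No-regret algorithms in non-truthful auctions with budget and ROI constraints. \emph{WWW}, 2025. arXiv:2404.09832.
\bibitem[Bahadur(1966)]{bahadur1966} R.~R. Bahadur. A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 1966.
\bibitem[Braverman et~al.(2026)]{braverman2026} M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
\bibitem[Conitzer et~al.(2022)]{conitzer2022} V.~Conitzer, C.~Kroer, D.~Panigrahi, O.~Schrijvers, N.~Stier-Moses, E.~Sodomka, and C.~Wilkens. Pacing equilibrium in first price auction markets. \emph{Management Science} 68, 2022.
\bibitem[Eisenberg and Gale(1959)]{eisenberg1959} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: The pari-mutuel method. \emph{Ann. Math. Statist.} 30, 1959.
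\bibitem[Gao et~al.(2021)]{gao2021} Y.~Gao, C.~Kroer, and A.~Peysakhovich. Online market equilibrium with application to fair division. arXiv:2103.12936, 2021.
\bibitem[Hall and Heyde(1980)]{hall1980} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[Hoeffding(1948)]{hoeffding1948} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem[Jasin and Kumar(2012)]{jasin2012} S.~Jasin and S.~Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Math. Oper. Res.} 37, 2012.
\bibitem[Kiefer(1967)]{kiefer1967} J.~Kiefer. On Bahadur's representation of sample quantiles. \emph{Ann. Math. Statist.} 38, 1967.
\bibitem[Li and Ye(2022)]{li2022} X.~Li and Y.~Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research} 70, 2022.
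\bibitem[Liao et~al.(2022)]{liao2022} L.~Liao, Y.~Gao, and C.~Kroer. Nonstationary dual averaging and online fair allocation. arXiv:2202.11614, 2022.
\bibitem[Liao and Kroer(2023)]{liao2023} L.~Liao and C.~Kroer. Statistical inference and A/B testing for first-price pacing equilibria. \emph{ICML}, 2023.
\bibitem[Liao and Kroer(2024)]{liao2024} L.~Liao and C.~Kroer. Bootstrapping Fisher market equilibrium and first-price pacing equilibrium. \emph{ICML}, 2024.
\bibitem[Liu et~al.(2026)]{liu2026} X.~Liu, W.~Shen, and Z.~Wang. Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085, 2026.
\bibitem[Lucier et~al.(2024)]{lucier2024} B.~Lucier, S.~Pattathil, A.~Slivkins, and M.~Zhang. Autobidders with budget and ROI constraints: Efficiency, regret, and pacing dynamics. \emph{COLT}, 2024. arXiv:2301.13306.
\bibitem[Meister and Nietert(2021)]{meister2021} M.~Meister and S.~Nietert. Learning with comparison feedback: Online estimation of sample statistics. arXiv:2101.04176, 2021.
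\bibitem[Polyak and Juditsky(1992)]{polyak1992} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem[Rakhlin et~al.(2012)]{rakhlin2012} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012.
\bibitem[van~der Vaart and Wellner(1996)]{vw1996} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Xiao(2010)]{xiao2010} L.~Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{JMLR} 11, 2010.
\bibitem[Yang et~al.(2024)]{yang2024} Z.~Yang, L.~Liao, Y.~Gao, and C.~Kroer. Online fair allocation with best-of-many-worlds guarantees. arXiv:2408.02403, 2024.
\end{thebibliography}

\section{Appendix}

\subsection{Example}
\begin{example}[A Two-Buyer Market]\label{ex:market}
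Buyer~1's value $a$ has density $8(a-\frac12)_+$ on $[0,1]$. Buyer~2's value $b$ is independent and uniform on $[0,1]$. Let $\mu=\E a^2$, $\tau_1=\tau_2=1$, $\rho_1=\mu/4$ and $\rho_2=1$. Then $w_2^*=1$ on every input, and $G_1(w,1)=\mu w$ for $w\le1$. Hence $\wo=(\frac12,1)$, $\uo_1=\mu/2$ and $H_{11}=\mu$. Assumptions~\ref{ass:smooth} and~\ref{ass:part} hold.
\end{example}

\subsection{Omitted Proofs of Section~\ref{sec:compare}}

\subsubsection{Proof of Lemma~\ref{lem:smooth}}
\begin{proof}
Let $\Phi(x;y_2,\dots,y_n)$ be the integral of $f(x,\cdot)$ over $\prod_{l\ge2}[0,y_l]$. Put $\alpha_l=w_1/w_l$ and $y_l(x)=\min\{1,\alpha_lx\}$. Then
\[
G_1(w)=\int_0^1x\,\Phi(x;y(x))\,dx,\qquad\frac{\partial G_1}{\partial\alpha_l}=\int_0^{\min\{1,1/\alpha_l\}}x^2\,\frac{\partial\Phi}{\partial y_l}(x;y(x))\,dx.
\]
Since $f$ is bounded and Lipschitz, so is $\partial\Phi/\partial y_l$. Thus these derivatives are locally Lipschitz in $\alpha$. The same applies to every buyer.

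The matrix $H$ is the Hessian of a convex function. Its off-diagonal entries are nonpositive because $G_i$ is nonincreasing in $w_l$ for $l\ne i$. It satisfies $H\wo=0$ because $G$ is homogeneous of degree zero. The first two inequalities follow from Taylor's theorem near $\wo$, and from the boundedness of $G$ elsewhere.

For the third inequality, let
\[
T_\delta=\{v:|\wo_iv_i-\wo_lv_l|\le2\delta\text{ for some }i\ne l\}.
\]
Since $f$ is bounded, $\Pr[v\in T_\delta]\le C\delta$. Outside $T_\delta$, all multipliers within distance $\delta$ of $\wo$ have the same unique winner.

Finally, suppose that $(I+H\Lambda)y=0$. Taking the inner product with $\Lambda y$ gives $y^\top\Lambda y+(\Lambda y)^\top H\Lambda y=0$. So $\Lambda y=0$, and hence $y=0$. The uniform bound follows by compactness.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:bahadur}}
\begin{proof}
Each $\varphi_i$ is nonincreasing and $(\kappa_i^2/\rho_i)$-Lipschitz. With $\sigma=\min_i\rho_i/\kappa_i^2$, this gives
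\begin{equation}\label{eq:mono}
\langle\varphi(y)-\varphi(y'),\,y-y'\rangle\le-\sigma|\varphi(y)-\varphi(y')|^2.
\end{equation}
The vectors $u^*$ and $Z$ are subgradients of the same convex function at $w^*=\varphi(u^*/m)$ and $\wo=\varphi(\uo)$. Therefore
\[
0\le\langle w^*-\wo,u^*-Z\rangle\le-\sigma m|w^*-\wo|^2+|w^*-\wo|\,|Z-m\uo|.
\]
Since $\|Z-m\uo\|_4\le C\sqrt m$, the first claim follows.

Let $g_i^+(w,v)$ be $v_i$ if $i$ is a highest bidder and $0$ otherwise. Define $g_i^-$ in the same way for the unique highest bidder. For $w>0$ both have mean $G_i(w)$, and $\sum_jg_i^-(w^*,v^j)\le u_i^*\le\sum_jg_i^+(w^*,v^j)$. Let $\Gamma(\delta)$ be the supremum of
\[
\Big|\sum_j\big[g_i^\pm(w,v^j)-g_i(\wo,v^j)-G_i(w)+\uo_i\big]\Big|
\]
over $i$, both signs, and all $w>0$ with $|w-\wo|\le\delta$.

We use the following maximal inequality \citep[Theorems~2.6.7 and~2.14.1]{vw1996}. If $\mathcal H$ is a measurable VC-subgraph class with envelope $\bar h$, then
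\[
\E\sup_{h\in\mathcal H}\Big|\sum_j\big(h(v^j)-\E h\big)\Big|^4\le C\,\E\Big(\sum_j\bar h(v^j)^2\Big)^2,
\]
where $C$ depends only on the VC index. For a fixed buyer and sign, our functions are a fixed function times the indicator of an intersection of $n-1$ halfspaces, minus a fixed function. Their VC index is thus bounded in terms of $n$, and $\ind_{T_\delta}$ is an envelope. Hence $\|\Gamma(\delta)\|_4\le C\sqrt{m\delta}$ for $\delta\ge1/m$.

Put $Y=\sum_{s\ge0}2^{-s}\Gamma(2^s/\sqrt m)$, so that $\|Y\|_4\le Cm^{1/4}$. Taking the least integer $s\ge0$ with $|w^*-\wo|\le2^s/\sqrt m$ and using Lemma~\ref{lem:smooth}, we get
\[
|B_i|\le\big(1+2\sqrt m\,|w^*-\wo|\big)Y+Cm|w^*-\wo|^2.
\]
The Cauchy--Schwarz inequality gives the second claim. The third follows from \eqref{eq:B}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
Write $\delta^j=\omega^j-\wo$ and $g^j=g(\omega^j,v^j)$. By \eqref{eq:M} and Lemma~\ref{lem:smooth}, we have $U=Z+M+H\sum_j\delta^j+e$ with $\E|e|\le CQ$. Together with \eqref{eq:B}, this is the first identity. For the second, expand
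\begin{align*}
S_i&=\wo_iU_i+\uo_i\sum_j\delta_i^j+\sum_j\delta_i^j\big(g_i^j-G_i(\omega^j)\big)+\sum_j\delta_i^j\big(G_i(\omega^j)-\uo_i\big),\\
t_i^*&=\wo_iu_i^*+m\uo_i(w_i^*-\wo_i)+(w_i^*-\wo_i)(u_i^*-m\uo_i).
\end{align*}
The third term of $S_i$ is a martingale with second moment at most $Q$. The fourth has $L^1$ norm at most $CQ$. The last term of $t_i^*$ has $L^1$ norm at most $C$ by Lemma~\ref{lem:bahadur}. This proves \eqref{eq:identities}.

Since $\uo_i>0$, the second identity gives $\E|D|\le C(\Reg+Q+1)$. The first identity then gives \eqref{eq:down}.

To prove \eqref{eq:up}, start from
\begin{equation}\label{eq:paydiff}
S_i-t_i^*=\min\{\lambda_i,\kappa_iU_i\}-\min\{\lambda_i,\kappa_iu_i^*\}-\ell_i.
\end{equation}
There are two cases.
\begin{itemize}
\item $\wo_i=\kappa_i$. The right side of \eqref{eq:paydiff} equals $\chi_i\kappa_i(U_i-u_i^*)-\ell_i$ for a random $\chi_i\in[0,1]$. Put $\Lambda_{ii}=(1-\chi_i)\kappa_i/\uo_i$.
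\item $\wo_i<\kappa_i$. Then $\kappa_i\uo_i>\rho_i$, so $(\lambda_i-\kappa_ix)_+\le C(x-m\uo_i)^2/m$ for all $x$. Also $U-m\uo=\sum_j(g^j-G(\omega^j))+\sum_j(G(\omega^j)-\uo)$, which gives $\E|U-m\uo|^2\le Cm(1+Q)$. With Lemma~\ref{lem:bahadur} and \eqref{eq:paydiff}, we get $\E|S_i-t_i^*|\le\E|\ell_i|+C(1+Q)$. Put $\Lambda_{ii}=\wo_i/\uo_i$.
\end{itemize}
In both cases, the second identity in \eqref{eq:identities} yields $D=-\Lambda(U-u^*)+e''$ with $\E|e''|\le C(\E|\ell|+Q+1)$. Here $\Lambda$ is diagonal, nonnegative and bounded. Thus
\[
(I+H\Lambda)(U-u^*)=M-B+e+He''.
\]
Lemma~\ref{lem:smooth} now bounds $\E|U-u^*|$. Finally, \eqref{eq:paydiff} gives $|S-t^*|\le|U-u^*|+|\ell|$.
\end{proof}

\subsection{Omitted Proofs of Section~\ref{sec:upper}}
We use that $N_{k+1}\le N_k/2$. If $N_k\ge2$, then also $L_k\le\frac23N_k$, $L_k\le2N_{k+1}$ and $N_k\le3N_{k+1}$.

\subsubsection{Proof of Lemma~\ref{lem:sgd}}
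\begin{proof}
The first claim is the usual analysis of strongly convex stochastic gradient descent \citep{rakhlin2012}, with one step size per buyer. Condition on the history before epoch $k$ and drop the index $k$. The parameters $\tilde\rho,\tilde\kappa$ lie in a fixed compact subset of $(0,\infty)^n$. So does the box $\prod_iW_i$, which contains $w=w(\tilde\rho,\tilde\kappa)$ by \eqref{eq:fluid}.

Put $V_s=\sum_i\frac{\tilde\rho_i}{4\kappa_i^2}(z_i^s-w_i)^2$ and $h_i(z)=G_i(z)-\tilde\rho_i/z_i$. The optimality of $w$ and the monotonicity of the gradient $G$ give
\[
\langle z^s-w,h(z^s)\rangle\ge\langle z^s-w,h(z^s)-h(w)\rangle\ge\sum_i\frac{\tilde\rho_i(z_i^s-w_i)^2}{z_i^sw_i}\ge V_s.
\]
The update direction is bounded and has conditional mean $h(z^s)$. The projection does not increase the distance to $w$ in any coordinate. Hence $\E V_{s+1}\le(1-2/s)\E V_s+C/s^2$, and induction from $s=2$ gives $\E V_s\le C/s$.

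Next, $\Delta U-L\,G(w)$ is a martingale with $L$ bounded increments plus $\sum_s(G(z^s)-G(w))$. Since $G$ is Lipschitz on compact subsets of $(0,\infty)^n$, its $L^2$ norm is at most $C\sqrt L$. The same bound holds for $\Delta S_i-w_i\Delta U_i$, whose absolute value is at most $\sum_s|z_i^s-w_i|$. Thus $\|\xi_k\|_2\le CN_k^{-1/2}$. Since $\frac65<\sqrt2$,
\[
\|X_{k+1}\|_2\le C\sum_{l\le k}(6/5)^{k-l}\big(2^{k-l}N_k\big)^{-1/2}\le CN_k^{-1/2}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:resolve}}
\begin{proof}
We first record a comparison principle. Let $w>0$ have $u=G(w)>0$, and let $w'=w(\rho',\kappa')$. Then, for every buyer $l$,
\begin{equation}\label{eq:maxprinciple}
\min_i\frac{\min\{\rho_i',\kappa_i'u_i\}}{w_iu_i}\le\frac{w_l'}{w_l}\le\max_i\frac{\min\{\rho_i',\kappa_i'u_i\}}{w_iu_i}.
\end{equation}
Indeed, a buyer $i$ that maximizes $w_i'/w_i$ wins under $w'$ almost every item that it wins under $w$. So $G_i(w')\ge u_i$, and \eqref{eq:fluid} gives $w_i'\le\min\{\rho_i'/u_i,\kappa_i'\}$. The lower bound is symmetric.

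We use induction on $k$. Part (b) holds for $l=1$: we have $\rho^1=\rho$ and $\tilde\kappa^1=\kappa$, and truncating $\rho$ at $2\kappa$ does not change \eqref{eq:fluid}, so $w^1=\wo$. The sequence $X_l$ is nondecreasing. We may therefore assume (a) for the epochs before $k$ and (b) for $l\le k$.

Put $d=|w^k-\wo|\le C_1\varepsilon$. Fix a buyer, drop its index, and write $u=u^k$, $\pi=\pi^k$ and $\theta=u/\hat u$. Here $\hat u=\Delta U^1/L_1$; we may use this value for $k=1$ too, because $r^1=0$. Since $|\hat u-\uo|\le\xi_1\le\varepsilon$, we have $|\theta-1|\le C(1+C_1)\varepsilon$. We choose $C_1$ in Step~4, independently of $\varepsilon$. We then take $\varepsilon$ small and $\bar N$ large. In particular, we may assume that for every buyer
\[
|\theta-1|\le\tfrac12,\qquad d<\kappa,\qquad\hat u\ge\tfrac12\uo,\qquad\pi\ge\tfrac12\wo\uo,\qquad\rho-2\varepsilon\ge\tfrac12\rho.
\]

\textbf{Step 1: The truncations do not matter.} We have $\rho^k\ge\rho/2$ and $u\le1$. So \eqref{eq:fluid} gives $\pi=\min\{\rho^k,\kappa u+\theta r^k,2\kappa u\}$. Since $w^k\le\kappa+d<2\kappa$,
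\begin{equation}\label{eq:pi}
\pi=\min\{\rho^k,\ \kappa u+\theta r^k\},\qquad(\pi-\kappa u)_+\le d.
\end{equation}
It follows that $\min\{\rho^k,r^k\}\le2\pi\le4$. So the slack $\min\{\lambda-S,\kappa U-S\}$ is at most $4N_k$ when epoch $k$ starts. Each auction raises it by at most $1$, and it is never negative. This proves (c).

\textbf{Step 2: The guard is inactive.} In the unguarded run,
\[
\Delta S^k\le\tfrac23N_k(\rho^k+\varepsilon)\le\tfrac34N_k\rho^k,\qquad\Delta U^k\le\tfrac23N_k(\theta\hat u+\varepsilon)\le\tfrac34N_k\hat u\le N_k\hat u-1.
\]
Throughout that run, the remaining budget is at least $N_k\rho/8\ge2\kappa\ge z$. The RoS credit is at least
\[
N_kr^k-\frac{r^k}{\hat u}(N_k\hat u-1)=\frac{r^k}{\hat u}\ge z-\kappa.
\]
This holds for every buyer, which proves (a). Also $N_{k+1}\rho^{k+1}\ge N_k\rho^k-L_k(\rho^k+\xi_k)$. Hence $\rho^{k+1}\ge\rho^k-2\xi_k\ge\rho-2X_{k+1}\ge\rho/2$.

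\textbf{Step 3: The old equilibrium almost solves the new program.} For $l\in\{k,k+1\}$, define
\[
q^l=\min\{\rho^l,\kappa u+r^l\},\qquad\hat q^l=\min\{\rho^l,\kappa u+\theta r^l\},
\]
with the same $u$ and $\theta$ for both values of $l$. For $r\ge0$ and real $x$, we have $|\min\{x,\theta r\}-\min\{x,r\}|\le|\theta-1|\,(\min\{x,r\})_+$. Taking $x=\rho^l-\kappa u$ and using \eqref{eq:pi}, we get
\begin{equation}\label{eq:qq}
|\hat q^l-q^l|\le|\theta-1|\,(q^l-\kappa u)_+\le|\theta-1|\,\big(d+|q^l-\pi|\big).
\end{equation}
Since $\hat q^k=\pi$, this gives $|q^k-\pi|\le2|\theta-1|d$. The definitions of $\rho^l$ and $r^l$ give the exact identities
\begin{align*}
N_{k+1}(\rho^{k+1}-\pi)&=N_k(\rho^k-\pi)-(\Delta S^k-L_k\pi),\\
N_{k+1}(\kappa u+r^{k+1}-\pi)&=N_k(\kappa u+r^k-\pi)-(\Delta S^k-L_k\pi)+\kappa(\Delta U^k-L_ku).
\end{align*}
Taking the minimum of the two lines shows that $|q^{k+1}-\pi|\le3|q^k-\pi|+4\xi_k$. Now \eqref{eq:qq} for $l=k+1$ yields
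\begin{equation}\label{eq:almost}
|\hat q^{k+1}-\pi|\le10|\theta-1|d+6\xi_k.
\end{equation}

\textbf{Step 4: The equilibrium moves little.} Since $\rho^{k+1}\ge\rho/2$, we have $\min\{\tilde\rho^{k+1},\tilde\kappa^{k+1}u\}=\min\{\hat q^{k+1},2\kappa u\}$. As $\pi\le2\kappa u$, this number is at least as close to $\pi$ as $\hat q^{k+1}$ is. Apply \eqref{eq:maxprinciple} with $w=w^k$ and $w'=w^{k+1}$, and use \eqref{eq:almost} and $\pi\ge\frac12\wo\uo$. We obtain
\[
|w^{k+1}-w^k|\le C_1\Big(d\max_i|\theta_i-1|+\xi_k\Big),
\]
where $C_1$ depends only on $n$, $\wo$ and $\uo$. This defines $C_1$. For small $\varepsilon$ we have $C_1\max_i|\theta_i-1|\le\frac15$. Then $|w^{k+1}-\wo|\le\frac65d+C_1\xi_k\le C_1X_{k+1}$, which completes (b).
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:totals}}
\begin{proof}
We may assume that $m\ge\bar N$. Let $k_0=O(\log m)$ be the last epoch with $N_k\ge\bar N$, so that $N_{k_0}\le C$. By Lemma~\ref{lem:sgd}, $\Pr[X_{k+1}>\varepsilon]\le C/N_k$.

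Let auction $j$ be round $s$ of an epoch $k\le k_0$. If $X_{k+1}\le\varepsilon$, then Lemma~\ref{lem:resolve} gives $|\omega^j-\wo|\le|z^{k,s}-w^k|+C_1X_{k+1}$. In any case $|\omega^j-\wo|\le C$. Therefore $\E|\omega^j-\wo|^2\le C/s+C/N_k\le C/s$. Only $O(1)$ auctions follow epoch $k_0$. Summing,
\[
Q\le C\sum_k(1+\log L_k)\le C\log^2m,\qquad\sum_j\E|\omega^j-\wo|\le C\sum_k\sqrt{L_k}\le C\sqrt m.
\]
If $X_{k_0+1}\le\varepsilon$, then $|\ell|\le C$. Otherwise, let $k\le k_0$ be the first index with $X_{k+1}>\varepsilon$. Then $|\ell|\le CN_k$: this is trivial for $k=1$, and for $k>1$ it follows from Lemma~\ref{lem:resolve}(c) applied to $k-1$. Hence
\[
\E|\ell|\le C+\sum_{k\le k_0}CN_k\Pr[X_{k+1}>\varepsilon]\le C\log m.\qedhere
\]
\end{proof}

\subsection{Omitted Proofs of Section~\ref{sec:lower}}

\subsubsection{Proof of Lemma~\ref{lem:limit}}
\begin{proof}
By Lemma~\ref{lem:bahadur}, the triples $\big((Z-m\uo)/\sqrt m,\ (u^*-m\uo)/\sqrt m,\ \sqrt m(w^*-\wo)\big)$ are tight. By \eqref{eq:kkt} and \eqref{eq:B}, every subsequential limit $(z,y,x)$ satisfies
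\begin{equation}\label{eq:linear}
y=z+Hx,\qquad x_i=\varphi_i'(\uo_i;y_i),
\end{equation}
where $\varphi_i'(\uo_i;\cdot)$ is the directional derivative. The vector $z$ is normal with the covariance of $g(\wo,v)$. This covariance is nonsingular: if $\langle\alpha,g(\wo,v)\rangle$ is almost surely constant, then $\alpha_iv_i$ is constant on the event that $i$ wins, so $\alpha_i=0$.

Take two solutions $(z,y,x)$ and $(z',y',x')$ of \eqref{eq:linear}. Then $x-x'=-\Lambda(y-y')$ for a nonnegative diagonal $\Lambda$ with bounded entries. Since $\wo_1<\kappa_1$, we have $\Lambda_{11}=\rho_1/(\uo_1)^2>0$. It follows that $(I+H\Lambda)(y-y')=z-z'$. By Lemma~\ref{lem:smooth}, $x$ is a Lipschitz function of $z$, so the limit law is unique. The variable in the lemma therefore converges in distribution to $(\wo_1/\wo_2)(x_1/\wo_1-x_2/\wo_2)$.

Now suppose that $z$ and $z'$ differ in the first coordinate and in no other. Put $\chi_i=(x_i-x_i')/\wo_i$. Then $\chi\ne0$, since otherwise $0=x_1-x_1'=-\Lambda_{11}(z_1-z_1')$. For $i\ne1$ and $l\ne i$, put $c_{il}=-\Lambda_{ii}H_{il}\wo_l\ge0$. Equation \eqref{eq:linear} and $H\wo=0$ give
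\[
\Big(\wo_i+\sum_{l\ne i}c_{il}\Big)\chi_i=\sum_{l\ne i}c_{il}\chi_l.
\]
So $|\chi_i|<\max_l|\chi_l|$ for every $i\ne1$, and in particular $\chi_1\ne\chi_2$. Thus $x_1/\wo_1-x_2/\wo_2$ is injective in $z_1$ when the other coordinates of $z$ are fixed. Since $z$ has a density, Fubini's theorem shows that the limit has no atoms.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:influence}}
\begin{proof}
\textbf{Step 1: Changing one item.} Let $v^-,v^+$ be any two profiles. Let $(w^\pm,u^\pm)$ satisfy \eqref{eq:kkt} when the first item is $v^\pm$ and the other items are unchanged. Write $u^-=h^-+h$, where $h^-\in\partial p_{v^-}(w^-)$ and $h$ is a subgradient of $\sum_{j\ge2}p_{v^j}$ at $w^-$. Take any $h^+\in\partial p_{v^+}(w^-)$. Monotonicity of subgradients and \eqref{eq:mono} give
\[
0\le\langle w^+-w^-,\,u^+-h^+-h\rangle\le-\sigma m|w^+-w^-|^2+|w^+-w^-|\,|h^+-h^-|.
\]
Hence
\begin{equation}\label{eq:oneitem}
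m|w^+-w^-|\le|h^+-h^-|/\sigma\le C.
\end{equation}
Since $w_1^*\ge\min\{\rho_1,\kappa_1\}$, the variable $F/m$ is a Lipschitz function of $w^*$. So $|\psi|\le C$.

\textbf{Step 2: A jump of $g_1$.} Choose $\bar v\in(0,1)^n$ with $\wo_1\bar v_1=\wo_2\bar v_2>\wo_l\bar v_l$ for all $l\ge3$. Let $\mathcal V$ be a small box around $(\bar v_l)_{l\ne2}$. For $(v_l)_{l\ne2}\in\mathcal V$, $|\omega-\wo|\le\delta_0$ and $0<s<\delta_0$, define $v^\pm$ by adding the coordinate $v_2^\pm=\omega_1v_1/\omega_2\pm s$. If $\mathcal V$ and $\delta_0$ are small enough, there is a constant $c_1>0$ such that:
\begin{itemize}
\item $v^\pm\in(0,1)^n$, $f(v^\pm)\ge c_1$ and $v_1\ge c_1$;
\item $w_1v_1>w_lv_l$ for all $l\ge3$ whenever $|w-\wo|\le\delta_0$.
\end{itemize}
In particular, $g_1(\omega,v^-)-g_1(\omega,v^+)=v_1\ge c_1$.

\textbf{Step 3: The function $\psi$ has no such jump.} Let $J=[v_2^-/v_1,v_2^+/v_1]$. Suppose that $|w^--\wo|\le\delta_0$ and $w_1^-/w_2^-\notin J$. Then $v^-$ and $v^+$ have the same unique winner under $w^-$, so $|h^+-h^-|\le2s$. By \eqref{eq:oneitem},
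\[
|\psi(v^+)-\psi(v^-)|\le C\Big(s+\Pr\big[|w^--\wo|>\delta_0\big]+\Pr\big[w_1^-/w_2^-\in J\big]\Big).
\]
Again by \eqref{eq:oneitem}, $w^-$ is within $C/m$ of the multipliers $w^*$ obtained with a random first item. So the first probability is $o(1)$. If $s\le\gamma/\sqrt m$, the second is at most the probability that $\sqrt m\,w_1^*/w_2^*$ lies in some given interval of length $C\gamma+o(1)$. The limiting distribution function in Lemma~\ref{lem:limit} is continuous, so it is uniformly continuous and the convergence to it is uniform. We can therefore fix $\gamma>0$ such that $|\psi(v^+)-\psi(v^-)|\le c_1/2$ for all large $m$, uniformly over $s\le\gamma/\sqrt m$, $\omega$ and $\mathcal V$.

\textbf{Step 4: The variance.} Let $\zeta(v)$ be $g_1(\omega,v)-\psi(v)$ minus its mean. Then $\zeta(v^-)-\zeta(v^+)\ge c_1/2$, so $\zeta(v^-)^2+\zeta(v^+)^2\ge c_1^2/8$. Integrating over $\mathcal V$ and $0<s\le\gamma/\sqrt m$ gives $\E\zeta^2\ge c_0/\sqrt m$.
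\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:full}}
\begin{proof}
Assume that $\wo_1<\kappa_1$ and $Q<\infty$. Let $\hat\omega^j=\omega^j$ if $|\omega^j-\wo|\le\delta_0$, and let $\hat\omega^j=\wo$ otherwise. Let $\hat M$ be the first coordinate of \eqref{eq:M} with $\hat\omega^j$ in place of $\omega^j$. Then
\[
\E(\hat M-M_1)^2\le\sum_j\Pr[|\omega^j-\wo|>\delta_0]\le CQ.
\]
Let $\hat B=F-Z_1$. It differs from $B_1$ by at most $Cm$, and only when $w_1^*=\kappa_1$. By Lemma~\ref{lem:bahadur}, this event has probability at most $C/m^2$. Hence $\|\hat B-B_1\|_2\le C$ and $\|\hat B\|_2\le Cm^{1/4}$. By \eqref{eq:down}, it suffices to prove that $\E|\hat M-\hat B|\ge cm^{1/4}$.

Fix a small $\eta>0$ and let $T=\lfloor\eta m\rfloor$. Let $\mathcal F_T$ be generated by the seed and $v^1,\dots,v^T$. We use the Hoeffding decomposition \citep{hoeffding1948}, which writes $\hat B$ as a sum of orthogonal terms indexed by the subsets of the items. Conditioning on $\mathcal F_T$ keeps exactly the terms indexed by subsets of $\{1,\dots,T\}$. Since $\hat B$ is symmetric, this keeps a fraction $\binom Td/\binom md\le\eta^d$ of the variance carried by the subsets of size $d$. The term for $\{j\}$ is $\psi(v^j)-g_1(\wo,v^j)+\uo_1$. Therefore
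\[
\E[\hat M-\hat B\mid\mathcal F_T]=\sum_{j\le T}\zeta_j-\E\hat B-R,\qquad\zeta_j=g_1(\hat\omega^j,v^j)-G_1(\hat\omega^j)-\psi(v^j),
\]
where $R$ collects the terms with $d\ge2$ and satisfies $\|R\|_2\le\eta\|\hat B\|_2\le C\eta m^{1/4}$.

By Lemma~\ref{lem:influence}, the $\zeta_j$ are bounded martingale differences with conditional variances at least $c_0/\sqrt m$. Let $Y$ be their sum, stopped when the total conditional variance first reaches $V=c_0T/\sqrt m$. This happens by time $T$, and the total is then at most $V+C$. So $\E Y^2\ge V$.

Rosenthal's inequality \citep[Theorem~2.12]{hall1980} bounds the fourth moment of a martingale by a constant times the second moment of its total conditional variance plus the sum of the fourth moments of its increments. Since $V\ge1$ for large $m$, it gives $\E Y^4\le CV^2$. By optional stopping and H\"older's inequality,
\[
\E\Big|\sum_{j\le T}\zeta_j\Big|\ge\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge c\sqrt\eta\,m^{1/4}.
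\]
Subtracting a constant from a centered variable reduces its $L^1$ norm by a factor of at most two. Jensen's inequality now gives $\E|\hat M-\hat B|\ge(c\sqrt\eta-C\eta)m^{1/4}$, where $c$ and $C$ do not depend on $\eta$. A small enough $\eta$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:bandit}}
\begin{proof}
Write $v^j=(a_j,b_j)$, and drop the index of buyer~1 from $U$, $u^*$, $w^*$ and $\lambda$. Let $R=\eta m^{1/4}$. By Remark~\ref{rem:onesided}, it suffices to show that $\Pr[|U-u^*|\le R]\le\frac12$ for a small constant $\eta$ and all large $m$.

We use a consequence of the Berry--Esseen theorem. A sum of independent $[0,1]$-valued variables with total variance $V$ lies in a given interval of length $h$ with probability at most $C(h+1)/\sqrt V$.

Buyer~1 wins auction $j$ exactly when $b_j\le\beta_j$, where $\beta_j=\min\{1,\omega_1^ja_j/\omega_2^j\}$, read as $1$ if $\omega_2^j=0$. Let $\mathcal G$ be generated by the seed, all $a_j$, all winners, and the values $b_j$ in the auctions that buyer~1 lost. Each $\beta_j$ is determined by $a_j$ and the part of this information that precedes auction $j$. Hence, given $\mathcal G$, the values $b_j$ in the auctions that buyer~1 won are independent and uniform on $[0,\beta_j]$. Define
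\[
A(w)=\sum_ja_j\ind[b_j\le wa_j],\quad A^+(w)=\sum_{j\text{ lost}}a_j\ind[b_j\le wa_j],\quad A^-(w)=\sum_{j\text{ won}}a_j\ind[b_j>wa_j],
\]
so that $A(w)-U=A^+(w)-A^-(w)$.

\textbf{Step 1: Accuracy forces a balance.} The ratio $b_j/a_j$ has the constant density $\E a$ on $[0,1]$. By Lemma~\ref{lem:bahadur} and Chernoff bounds on a grid, the following event $\mathcal E$ has probability $1-o(1)$. First, $w^*\in[\frac13,\frac23]$. Second, every subinterval of $[0,1]$ of length $h\ge m^{-4/5}$ contains at most $Cmh$ of the ratios, and at least $cmh$ of those with $j\le m/2$.

On $\mathcal E$ we have $u^*=\lambda/w^*$, and $u^*$ lies between $A(w^*)$ and its left limit. So for $w\in[\frac14,\frac34]$ and $h\ge m^{-4/5}$,
\begin{equation}\label{eq:near}
|w-w^*|\le h\quad\Longrightarrow\quad|A(w)-u^*|+|\lambda/w-u^*|\le Cmh.
\end{equation}
Let $\hat w$ be the projection of $\lambda/U$ onto $[\frac14,\frac34]$. It is $\mathcal G$-measurable. On the event $\mathcal S=\mathcal E\cap\{|U-u^*|\le R\}$ we have $|\hat w-w^*|\le CR/m$, and so
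\begin{equation}\label{eq:balance}
|A^+(\hat w)-A^-(\hat w)|\le CR.
\end{equation}

\textbf{Step 2: Many auctions have the wrong winner.} Let $I$ be the set of $w\in[\frac14,\frac34]$ for which at most $\gamma\sqrt m$ auctions $j\le m/2$ have a winner other than the winner under $(w,1)$. Let $w_0=\inf I$, or $w_0=\frac12$ if $I$ is empty. If $w<w'$ are in $I$, then each auction $j\le m/2$ with ratio in $(w,w']$ is counted for $w$ or for $w'$. So on $\mathcal E$, the diameter of $I$ is at most $C\gamma/\sqrt m$.

On $\mathcal S\cap\{\hat w\in I\}$ we therefore have $|w_0-w^*|\le C\gamma/\sqrt m$ for large $m$. By \eqref{eq:near}, $|A(w_0)-\lambda/w_0|\le C\gamma\sqrt m$. Now $w_0$ is determined by the seed and the first half of the items. Given these, $A(w_0)$ is a constant plus a sum of independent terms with total variance at least $cm$. Hence $\Pr[\mathcal S,\hat w\in I]\le C\gamma+o(1)$. Fix $\gamma$ so that $C\gamma\le\frac15$.

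\textbf{Step 3: The errors cannot be balanced.} Since $a_j\ge\frac12$, the event $\hat w\notin I$ implies $A^+(\hat w)+A^-(\hat w)\ge\gamma\sqrt m/2$. Together with \eqref{eq:balance}, it implies $A^+(\hat w)\ge\gamma\sqrt m/5$ for large $m$. The variable $A^+(\hat w)$ is $\mathcal G$-measurable. Condition on $\mathcal G$ and suppose that this inequality holds.

Then $A^-(\hat w)$ is a sum of independent terms, equal to $a_j$ with probability $(1-\hat wa_j/\beta_j)_+\le\frac78$ and to $0$ otherwise. If its mean is $\nu$, its variance lies in $[\nu/16,\nu]$. If $\nu\le A^+(\hat w)/2$, Chebyshev's inequality shows that \eqref{eq:balance} has conditional probability $O(m^{-1/2})$. Otherwise the variance is at least $\gamma\sqrt m/160$, and \eqref{eq:balance} has conditional probability at most $C\eta/\sqrt\gamma+o(1)$.

Fix $\eta$ so that $C\eta/\sqrt\gamma\le\frac15$. Altogether, $\Pr[|U-u^*|\le R]\le\frac25+o(1)$.
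\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rda}}
\begin{proof}
Buyer~2 always uses the multiplier $1$. Let $Y_j=U_1^j-j\uo_1$ and $\zeta_j=g_1(\wo,v^j)-\uo_1$. We write $O_1(x)$ for a random variable with $L^1$ norm $O(x)$. Since $\mu\rho_1=(\uo_1)^2$, the function $h(y)=\mu\varphi_1(\uo_1+y)-\uo_1$ satisfies $yh(y)\le0$ and $h(y)=-y+O(y^2)$.

The increment $Y_{j+1}-Y_j$ lies in $[-1,1]$ and has conditional mean $h(Y_j/j)$. Hence $\E Y_j^2\le j$ and $\E|\omega^j-\wo|^2\le C/j$. So $Q=O(\log m)$, and the $j$-th summand $\Delta_j$ of $M_1$ has $\E\Delta_j^2\le C/\sqrt j$. Moreover,
\[
jY_{j+1}=(j-1)Y_j+j(\zeta_{j+1}+\Delta_{j+1})+O(Y_j^2/j).
\]
Summing over $j<m$ and dividing by $m-1$ gives
\[
U_1-m\uo_1=\sum_j\frac jm\,\zeta_j+O_1(m^{1/4}).
\]
For the market-clearing outcome, put $Y^*=u_1^*-m\uo_1$. Equation \eqref{eq:B} reads $Y^*=\sum_j\zeta_j+m\,h(Y^*/m)+B_1$. By Lemma~\ref{lem:bahadur}, $Y^*=\frac12\sum_j\zeta_j+O_1(m^{1/4})$. Therefore
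\[
U_1-u_1^*=\sum_j\Big(\frac jm-\frac12\Big)\zeta_j+O_1(m^{1/4}).
\]
The Lindeberg central limit theorem and $\int_0^1(x-\frac12)^2dx=\frac1{12}$ give the first limit.

Since $D_2=0$, the identities \eqref{eq:identities} give $U_1-u_1^*=\mu D_1+O_1(m^{1/4})$ and
\[
S_1-t_1^*=\tfrac12(U_1-u_1^*)+\tfrac\mu2D_1+O_1(\log m)=U_1-u_1^*+O_1(m^{1/4}).
\]
Finally, $t_1^*=\lambda_1$ with probability tending to $1$, which gives the second limit.
\end{proof}

\end{document}
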